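\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\bmin}{\beta_{\min}}
\newcommand{\bmax}{\beta_{\max}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Pcount}{P^{\delta,\eps}_{\tt count}}
\newcommand{\Pratio}{P^{\eps}_{\tt ratio\text{-}all}}

\title{\Large\bf A short proof of the count estimation theorem\\ for Gibbs distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a Gibbs distribution whose Hamiltonian $H$ takes values in $\{0\}\cup[1,n]$ and whose log partition ratio is at most $q$, where $n$ and $q$ are known. Harris and Kolmogorov showed how to use a sampling oracle to estimate the counts $c_x=|H^{-1}(x)|$, up to a common scale and with an error that depends on how often $x$ can be observed. Their bounds for general, integer-valued and log-concave distributions come from three different algorithms.

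We prove all three bounds with one algorithm and a short analysis. The algorithm builds a cooling schedule by repeatedly taking a sample median and lowering the parameter until that median has moved into the upper tail. It then pools the histograms taken along the schedule. The same schedule recovers their bounds for estimating the partition ratio at all parameters. For general integer-valued distributions, we save a logarithmic factor in both problems.
\end{abstract}

\section{Introduction}

Sampling algorithms are often used to count, and Gibbs distributions give a common language for such reductions. Let $H$ be a function from a finite set to $\mathcal F=\{0\}\cup[1,n]$, with \emph{counts} $c_x=|H^{-1}(x)|$. We are given an oracle which, for any $\beta\in[\bmin,\bmax]$ of our choice, returns an independent sample from
\[
\mu_\beta(x)=\frac{c_xe^{\beta x}}{Z(\beta)},\qquad\text{where}\quad Z(\beta)=\sum_x c_xe^{\beta x}.
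\]
Here $\bmax$ is finite, and $\bmin=-\infty$ is permitted if $c_0>0$. We use the convention $0\cdot\infty=0$, so that $Z(-\infty)=c_0$ and $\mu_{-\infty}$ is the point mass at $0$. Define
\[
Q(\beta)=\frac{Z(\beta)}{Z(\bmin)},\qquad \pi(x)=\frac{c_x}{Z(\bmin)},\qquad \Delta(x)=\max_{\beta\in[\bmin,\bmax]}\mu_\beta(x).
\]
The algorithm knows $n\ge2$ and a number $q\ge2$ with $\log Q(\bmax)\le q$.

Following Harris and Kolmogorov \cite{HK}, we distinguish three settings. The \emph{continuous setting} has no further assumptions. In the \emph{integer setting}, $n$ and all values of $H$ are integers. The \emph{log-concave setting} is the part of the integer setting in which the non-zero counts occupy consecutive positions and $c_k^2\ge c_{k-1}c_{k+1}$ for $0<k<n$.

Let $\delta,\eps,\gamma\in(0,\frac12)$. The problem $\Pcount$ asks for a non-negative vector\footnote{In \cite{HK} its entries are written as lying in $[0,1]$. If $\pi\le1$, truncating at $1$ only reduces the error. In general $\pi(x)$ can exceed $1$ when $\bmin<0$.} $\hat\pi$ such that $\hat\pi(x)=0$ whenever $c_x=0$, and
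\[
|\hat\pi(x)-\pi(x)|\le\eps\,\pi(x)\Bigl(1+\frac{\delta}{\Delta(x)}\Bigr)\qquad\text{whenever }c_x>0.
\]
An algorithm \emph{solves} a problem if its whole output is correct with probability at least $1-\gamma$. Its \emph{cost} is the number of oracle calls. This is an expectation in \cite{HK}; our bounds hold for every run.

\subsection{Our contributions}

We give a new proof of the main theorem of \cite{HK}.

\begin{theorem}[{\cite[Theorem 1]{HK}}]\label{thm:HK}
There are algorithms for $\Pcount$ of the following costs:
\begin{itemize}
\item $O\bigl(\frac{\min\{q^2+q/\delta,\ q\log n+\sqrt{q\log n}/\delta\}}{\eps^2}\log\frac{q}{\delta\gamma}\bigr)$ in the continuous setting;
\item $O\bigl(\frac{n^2+n/\delta}{\eps^2}\log^2\frac{nq}{\gamma}\bigr)$ in the integer setting;
\item $O\bigl(\frac{\min\{(q+n)\log n,\ n^2\}+1/\delta}{\eps^2}\log\frac{nq}{\gamma}\bigr)$ in the log-concave setting.
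\end{itemize}
\end{theorem}

All three bounds turn out to be governed by one parameter,
\[
t=\begin{cases}\min\{q,\sqrt{q\log n}\}&\text{in the continuous setting,}\\ \min\{q,\sqrt{q\log n},n\}&\text{in the integer and log-concave settings.}\end{cases}
\]
Note that $1\le t\le q$. What we prove is the following.

\begin{theorem}\label{thm:count}
Algorithm~\ref{alg:count} solves $\Pcount$ with cost $O\bigl(t\log q+\frac{t^2\log(1/\gamma)+R}{\eps^2}\bigr)$, where
\[
R=\begin{cases}(t/\delta)\log\frac{q}{\delta\gamma}&\text{in the continuous setting,}\\[2pt] (t/\delta)\log\frac n\gamma&\text{in the integer setting,}\\[2pt] (n+1/\delta)\log\frac n\gamma&\text{in the log-concave setting.}\end{cases}
\]
\end{theorem}

This implies Theorem~\ref{thm:HK}. In the continuous setting, the minimum appearing there equals $t^2+t/\delta$. In the integer setting $t\le n$, and we get the stated bound with $\log$ in place of $\log^2$. In the log-concave setting $t^2+n\le2\min\{(q+n)\log n,n^2\}$.

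\paragraph{Estimating the partition ratio.}
The problem $\Pratio$ asks for a function $\hat Q$, which can be evaluated without further sampling, such that $|\log\hat Q(\theta)-\log Q(\theta)|\le\eps$ for all $\theta\in[\bmin,\bmax]$. It is a subroutine for the continuous setting in \cite{HK}. We do not need it, but it comes with little extra work.

\begin{theorem}\label{thm:ratio}
In each setting, $\Pratio$ can be solved with cost $O\bigl(t\log q+\frac{t^2}{\eps^2}\log\frac1\gamma\bigr)$.
\end{theorem}

This is $O(\frac{\min\{q^2,q\log n\}}{\eps^2}\log\frac1\gamma)$ in the continuous setting, where $\log q=O(t)$, and $O(\frac{n^2}{\eps^2}\log\frac1\gamma+n\log q)$ in the integer setting. It recovers \cite[Theorem 3]{HK}, whose bound for the general integer setting has $n^2\log n$ in place of $n^2$. We do not revisit the lower bounds of \cite{HK}.

\paragraph{Earlier work.}
To our knowledge, the only previous proof of Theorem~\ref{thm:HK} is the one in \cite{HK}. In the continuous setting it first solves $\Pratio$, by a hybrid of the TPA process and the paired product estimator of Huber \cite{Huber}. For the other two settings it constructs a ``covering schedule'' out of a ``preschedule'' of overlapping segments, and then runs a separate counting algorithm for each. Simpler non-adaptive algorithms have since been found for the single value $Q(\bmax)$ \cite{HKLYZ,GLYYZ}; these papers do not treat the counts or the bounds in terms of $n^2$.

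The closest relative of our schedule is the continuous-setting counting loop of \cite[Section 4]{HK}. That loop also alternates between quantiles and binary searches, for $O(\min\{q,\sqrt{q\log n}\})$ rounds, but it relies on having solved $\Pratio$ first. From \cite{HK} we also take the observation that $\mu_\beta(x)=\Omega(\Delta(x))$ when $x$ lies in neither tail of $\mu_\beta$, which we reprove. Finding a short schedule by binary search goes back to \v{S}tefankovi\v{c}, Vempala and Vigoda \cite{SVV}; see also \cite{AHNTW}. The integral that bounds its length is the thermodynamic length of statistical physics \cite{Crooks}. Our ratio estimator is a bridge estimator in the sense of Bennett \cite{Bennett}, multiplied along the schedule as in \cite{Huber,HK}. Our count estimator is the multiple-histogram formula of Ferrenberg and Swendsen \cite{FS}.

\subsection{Overview}

The new ingredient is the step that builds the schedule. At the current parameter $\beta$, take a sample median $k$. Then search the grid $\beta,\ \beta-1/k,\ \beta-2/k,\dots$ for the place where the mass of $[k,n]$ falls below a small constant. Markov's inequality shows that only $O(q)$ grid points matter, however large $n$ is. The same inequality shows that the new distribution is at least a constant multiple of the old one on $[0,k]$.

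Each step moves a constant amount of mass across $k$, which limits the number of steps to $O(t)$. Consecutive distributions overlap, so each ratio of consecutive partition functions is a known multiple of a quotient of two expectations that are easy to estimate. The overlap also means that no value $x$ can jump from the lower tail to the upper tail in one step. Hence some point of the schedule sees $x$ with probability $\Omega(\Delta(x))$, and pooling the histograms estimates every count. Log-concavity affects only the number of samples drawn at each point.

Apart from textbook probability, the proof of Theorem~\ref{thm:count} quotes one result, on noisy binary search, a tool also used in \cite{HK}. Ordinary binary search already gives Theorem~\ref{thm:HK}, except in the log-concave setting when $q$ is superexponential in $n$; see the end of Section~\ref{sec:schedule}.

\section{Preliminaries}

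Let $z=\log Z$. For $X\sim\mu_\beta$ we have $z'(\beta)=\E[X]\in[0,n]$ and $z''(\beta)=\operatorname{Var}[X]$, so $z$ and $z'$ are non-decreasing. We write $\mu_\beta[x,y)$ for the mass of the interval $[x,y)$, and likewise for other intervals. The derivative of $\mu_\beta[k,n]$ in $\beta$ is the covariance of $X$ and $\mathbf 1_{X\ge k}$. Both are non-negative and non-decreasing in $X$, and the second has variance at most $1/4$. Hence
\begin{equation}\label{eq:speed}
0\le\frac{d}{d\beta}\,\mu_\beta[k,n]\le\min\bigl\{z'(\beta),\ \tfrac12\sqrt{z''(\beta)}\bigr\}.
\end{equation}

For finite $\alpha\le\beta$, keeping only the terms $x\ge k$ of $Z(\beta)$, or the terms $x\le k$ of $Z(\alpha)$, gives
\begin{equation}\label{eq:markov}
\frac{Z(\beta)}{Z(\alpha)}\ge e^{(\beta-\alpha)k}\mu_\alpha[k,n],\qquad\qquad \frac{Z(\alpha)}{Z(\beta)}\ge e^{-(\beta-\alpha)k}\mu_\beta[0,k].
\end{equation}
With $k=x$, these imply
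\begin{equation}\label{eq:tilt}
\mu_\alpha(x)\ge\mu_\alpha[x,n]\cdot\mu_\beta(x),\qquad\qquad\mu_\beta(x)\ge\mu_\beta[0,x]\cdot\mu_\alpha(x),
\end{equation}
which extend to $\alpha=-\infty$ by continuity.

In the log-concave setting, each $\mu=\mu_\beta$ is log-concave. So $\mu(x)\mu(y-j)\ge\mu(x-j)\mu(y)$ for integers $x\le y$ and $j\ge0$, and summing over $j$ gives $\mu(x)\ge\mu[0,x]\cdot\mu(y)$. Together with the mirror image of this argument for $y\le x$, we get
\begin{equation}\label{eq:lc}
\mu(x)\ge\min\{\mu[0,x],\mu[x,n]\}\cdot\max_y\mu(y)\qquad\text{for }x=0,\dots,n.
\end{equation}

\subsection{Noisy binary search}

The following search problem was introduced by Karp and Kleinberg \cite{KK}. We quote the bound of Gretta and Price, with target $0.15$ and tolerance $0.05$.

\begin{theorem}[{\cite[Theorem 1.1]{GP}}]\label{thm:search}
Suppose we can flip coins with unknown biases $p_0\ge p_1\ge\dots\ge p_J$, where $p_0\ge0.15\ge p_J$. With at most $O(\log\frac J\gamma)$ flips, one can find an index $j\in\{1,\dots,J\}$ which, with probability at least $1-\gamma$, satisfies $p_{j-1}\ge0.1$ and $p_j\le0.2$.
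\end{theorem}

If the hypothesis fails, we still stop after that many flips and accept any index.

\subsection{Statistical sampling}

We use three elementary estimates, proved in Appendix~\ref{app}. The first two are standard. The third is a Chernoff bound with an extra factor $\lambda/m$, which lets us take a union bound over arbitrarily many rare values.

\begin{lemma}\label{lem:median}
For a suitable odd $r=O(\log\frac1\gamma)$, the median $k$ of $r$ samples from $\mu_\beta$ satisfies $\mu_\beta[0,k]\ge2/5$ and $\mu_\beta[k,n]\ge2/5$ with probability at least $1-\gamma$.
\end{lemma}

\begin{lemma}\label{lem:product}
Suppose we can independently sample $T$ random variables with values in $[0,1]$ and means $a_1,\dots,a_T\ge1/75$. With $O(\frac{T^2}{\eps^2}\log\frac1\gamma)$ samples in total, we can compute positive estimates of the products $\prod_{j>i}a_j$ for $i=0,\dots,T$ which, with probability at least $1-\gamma$, are all correct to within a factor $e^{\pm\eps}$.
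\end{lemma}

\begin{lemma}\label{lem:chernoff}
Let $K$ be a sum of independent Bernoulli variables, with $\E[K]=\lambda$. Let $s\in(0,1]$, $N>0$ and $m=\max\{\lambda,N\}$. Then
\[
\Prob\bigl[|K-\lambda|\ge2sm\bigr]\le\frac\lambda m\cdot\frac{2}{e^{s^2N}-1}.
\]
\end{lemma}

\section{Solving $\Pcount$}\label{sec:count}

A \emph{schedule} consists of parameters $\bmax=\beta_0\ge\beta_1\ge\dots\ge\beta_T=\bmin$, with $T\ge1$ and $\beta_i>\bmin$ for $0<i<T$, together with thresholds $k_1,\dots,k_T$ that are values of $H$. For $i=1,\dots,T$ write
\[
h_i=\beta_{i-1}-\beta_i,\qquad\qquad\rho_i=e^{-h_ik_i}\,Z(\beta_{i-1})/Z(\beta_i).
\]
We call step $i$ \emph{proper} if
\begin{itemize}
\item[(S1)] $\mu_{\beta_{i-1}}[0,k_i]\ge2/5$ and $\mu_{\beta_{i-1}}[k_i,n]\ge2/5$;
\item[(S2)] $\rho_i\ge1/30$;
\item[(S3)] $\beta_i=\bmin$ or $\mu_{\beta_i}[k_i,n]\le1/5$.
\end{itemize}
The schedule is proper if all its steps are. When $h_i=\infty$, condition (S2) forces $k_i=0$, so all formulas below make sense for $\bmin=-\infty$. Section~\ref{sec:schedule} proves the following.

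\begin{theorem}\label{thm:schedule}
The procedure ${\tt FindSchedule}(\gamma)$ has cost $O(t\log\frac q\gamma)$. It either aborts or returns a schedule with $T\le5t+3$. With probability at least $1-\gamma$, it returns a proper schedule.
\end{theorem}

We record two consequences of the definition. If steps $i$ and $i+1$ are proper, then (S3) for the first and (S1) for the second give
\begin{equation}\label{eq:window}
k_{i+1}<k_i\qquad\text{and}\qquad\mu_{\beta_i}[k_{i+1},k_i)\ge1/5.
\end{equation}
Also, expanding both sides shows that for a proper step $i$,
\begin{equation}\label{eq:overlap}
\mu_{\beta_i}(x)\,e^{-h_i(k_i-x)}=\rho_i\,\mu_{\beta_{i-1}}(x)\qquad\text{for all }x\le k_i.
\end{equation}
In particular $\mu_{\beta_i}\ge\mu_{\beta_{i-1}}/30$ pointwise on $[0,k_i]$.

\subsection{Partition ratios on the schedule}

\begin{proposition}\label{prop:ratios}
Given a proper schedule, we can compute positive numbers $\hat Q_0,\dots,\hat Q_T$ with cost $O(\frac{T^2}{\eps^2}\log\frac1\gamma)$ such that, with probability at least $1-\gamma$, we have $|\log\hat Q_i-\log Q(\beta_i)|\le\eps$ for all $i$.
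\end{proposition}
\begin{proof}
For $i=1,\dots,T$ let
\[
a_i=\sum_{x\le k_i}\mu_{\beta_i}(x)\,e^{-h_i(k_i-x)},\qquad\qquad b_i=\mu_{\beta_{i-1}}[0,k_i].
\]
Each is the mean of a known $[0,1]$-valued function of one oracle sample. Summing \eqref{eq:overlap} gives $a_i=\rho_ib_i$. So $b_i\ge2/5$ and $a_i\ge1/75$ by (S1) and (S2), and by telescoping,
\[
Q(\beta_i)=\prod_{j>i}e^{h_jk_j}\,\frac{a_j}{b_j}.
\]
Apply Lemma~\ref{lem:product} to the $a_j$ and to the $b_j$, each time with parameters $\eps/2$ and $\gamma/2$.
\end{proof}

\subsection{Pooling the histograms}

The number of samples drawn at $\beta_i$ will be proportional to the weight
\[
w_i=\begin{cases}5(k_i-k_{i+1})&\text{in the log-concave setting, if }0<i<T,\\ \lceil1/\delta\rceil&\text{otherwise.}\end{cases}
\]
Let $W=\sum_{i=0}^Tw_i$. Then $W=O(n+1/\delta)$ in the log-concave setting, and $W=O(t/\delta)$ otherwise. Let $D=W$ in the continuous setting, and $D=n+1$ otherwise.

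\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
call ${\tt FindSchedule}(\gamma/3)$; abort unless it returns a schedule with $k_1>\dots>k_T$\;
compute $\hat Q_0,\dots,\hat Q_T$ by Proposition~\ref{prop:ratios}, with parameters $\eps/3$ and $\gamma/3$\;
set $s=\eps/900$ and $N=\lceil s^{-2}\log(1+6D/\gamma)\rceil$\;
draw $Nw_i$ samples from $\mu_{\beta_i}$ for each $i$, and let $K_x$ be the total number equal to $x$\;
\Return $\hat\pi(x)=K_x\big/\bigl(N\sum_{i=0}^Tw_ie^{\beta_ix}/\hat Q_i\bigr)$\;
\caption{Solving $\Pcount$ in all three settings.\label{alg:count}}
\end{algorithm}
\medskip

The next proposition says that every value is observed often enough.

\begin{proposition}\label{prop:cover}
If the schedule is proper and $c_x>0$, then $w_i\,\mu_{\beta_i}(x)\ge\frac1{150}\min\{1,\Delta(x)/\delta\}$ for some $i$.
\end{proposition}
\begin{proof}
Let $i$ be the least index with $\mu_{\beta_i}[0,x]\ge1/5$, or $i=T$ if there is none. If $i>0$, then $\mu_{\beta_{i-1}}[0,x]<1/5$. So $\mu_{\beta_{i-1}}(x,k_i]\ge1/5$ by (S1), and $\mu_{\beta_i}(x,k_i]\ge1/150$ by \eqref{eq:overlap}. Thus
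\begin{equation}\label{eq:central}
\mu_{\beta_i}[x,n]\ge1/150\quad\text{if }i>0,\qquad\qquad\mu_{\beta_i}[0,x]\ge1/5\quad\text{if }i<T.
\end{equation}
Let $\theta\in[\bmin,\bmax]$ attain $\mu_\theta(x)=\Delta(x)$. If $\theta>\beta_i$ then $i>0$, and if $\theta<\beta_i$ then $i<T$. In all cases, \eqref{eq:tilt} and \eqref{eq:central} give $\mu_{\beta_i}(x)\ge\Delta(x)/150$. This proves the claim when $w_i=\lceil1/\delta\rceil$.

Otherwise we are in the log-concave setting and $0<i<T$, so both bounds in \eqref{eq:central} apply. By \eqref{eq:window}, one of the $k_i-k_{i+1}$ integers $y\in[k_{i+1},k_i)$ has $\mu_{\beta_i}(y)\ge1/w_i$. Now \eqref{eq:lc} gives $\mu_{\beta_i}(x)\ge1/(150w_i)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Lines 1, 2 and 4 cost $O(t\log\frac q\gamma)$, $O(\frac{t^2}{\eps^2}\log\frac1\gamma)$ and $NW=O(R/\eps^2)$ respectively. These add up to the stated bound.

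With probability at least $1-2\gamma/3$, the schedule is proper and every $\hat Q_i$ is within a factor $e^{\pm\eps/3}$ of $Q(\beta_i)$. Condition on such an outcome; by \eqref{eq:window}, Line 1 does not abort. If $c_x=0$, then $K_x=0$ and $\hat\pi(x)=0$. For $c_x>0$, let
\begin{equation}\label{eq:lambda}
\lambda_x=\E[K_x]=N\sum_iw_i\,\mu_{\beta_i}(x)=\pi(x)\cdot N\sum_i\frac{w_ie^{\beta_ix}}{Q(\beta_i)},\qquad m_x=\max\{\lambda_x,N\}.
\end{equation}
Proposition~\ref{prop:cover} gives $m_x\le150\lambda_x(1+\delta/\Delta(x))$. Moreover $\sum_x\lambda_x/m_x\le D$, because each term is at most $1$ and $\sum_x\lambda_x/N=W$. By Lemma~\ref{lem:chernoff} and a union bound, except with probability $2D/(e^{s^2N}-1)\le\gamma/3$, every $x$ with $c_x>0$ satisfies
\[
\Bigl|\frac{K_x}{\lambda_x}-1\Bigr|\le\frac{2sm_x}{\lambda_x}\le\frac\eps3\Bigl(1+\frac\delta{\Delta(x)}\Bigr).
\]
Comparing Line 5 with \eqref{eq:lambda}, we see that $\hat\pi(x)/\pi(x)=\xi_xK_x/\lambda_x$ for some $\xi_x\in[e^{-\eps/3},e^{\eps/3}]$. Therefore
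\[
\Bigl|\frac{\hat\pi(x)}{\pi(x)}-1\Bigr|\le\xi_x\Bigl|\frac{K_x}{\lambda_x}-1\Bigr|+|\xi_x-1|\le e^{1/6}\cdot\frac\eps3\Bigl(2+\frac\delta{\Delta(x)}\Bigr)\le\eps\Bigl(1+\frac\delta{\Delta(x)}\Bigr).\qedhere
\]
\end{proof}

\section{Constructing a schedule}\label{sec:schedule}

We now prove Theorem~\ref{thm:schedule}. Set $L=\lfloor5t\rfloor+3$ and $J=\lceil q\rceil+2$.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
set $\beta_0=\bmax$\;
\For{$i=1,\dots,L$}{
 let $k_i$ be the sample median of $\mu_{\beta_{i-1}}$ from Lemma~\ref{lem:median}, with failure probability $\frac\gamma{2L}$\;
 \eIf{$k_i=0$}{set $\beta_i=\bmin$\;}{
  for $j=0,\dots,J$, let $u_j=\beta_{i-1}-j/k_i$\;
  define $p_j=\mu_{u_j}[k_i,n]$ if $u_j\ge\bmin$, and $p_j=0$ otherwise\;
  find $j$ by applying Theorem~\ref{thm:search} to $p_0,\dots,p_J$, with failure probability $\frac\gamma{2L}$\;
  set $\beta_i=\max\{u_j,\bmin\}$\;
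 }
 \lIf{$\beta_i=\bmin$}{\Return the schedule, with $T=i$}
}
abort\;
\caption{${\tt FindSchedule}(\gamma)$.}
\end{algorithm}
\medskip

A coin of bias $p_j$ can be flipped with at most one oracle call. Since $L,J=O(q)$, each step costs $O(\log\frac q\gamma)$, which gives the cost bound.

\begin{proposition}\label{prop:step}
Conditioned on any outcome of the earlier steps, step $i$ is proper with probability at least $1-\gamma/L$.
\end{proposition}
\begin{proof}
Condition (S1) fails with probability at most $\frac\gamma{2L}$; suppose it holds. If $k_i=0$, then $\beta_i=\bmin$ and $\rho_i\ge1$, so we are done. Otherwise, the $p_j$ are non-increasing by \eqref{eq:speed}, and $p_0\ge2/5$. Whenever $u_j\ge\bmin$, the first inequality of \eqref{eq:markov} gives
\begin{equation}\label{eq:key}
e^jp_j\le Z(\beta_{i-1})/Z(u_j)\le e^q.
\end{equation}
Hence $p_J\le e^{-2}<0.15$, and Theorem~\ref{thm:search} applies. Except with probability $\frac\gamma{2L}$, it returns $j$ with $p_{j-1}\ge0.1$ and $p_j\le0.2$.

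The bound on $p_j$ gives (S3). Since $p_{j-1}>0$, we have $u_{j-1}\ge\bmin$, and so $u_j\le\beta_i\le u_{j-1}$. Thus $h_ik_i\le j$, and \eqref{eq:key} for the index $j-1$ gives (S2):
\[
\rho_i\ge e^{-j}\,Z(\beta_{i-1})/Z(u_{j-1})\ge p_{j-1}/e\ge1/30.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:length}
If steps $1,\dots,\ell$ are executed and are all proper, then $\ell\le5t+2$.
\end{proposition}
\begin{proof}
We may assume $\ell\ge3$. By \eqref{eq:window} we have $k_1>\dots>k_\ell$. In the integer setting this shows $\ell\le n+1$.

For $1\le i<\ell$, conditions (S1) and (S3) say that $\mu_\beta[k_i,n]$ grows by at least $1/5$ as $\beta$ goes from $\beta_i$ to $\beta_{i-1}$. So \eqref{eq:speed} gives
\[
\frac15\le\int_{\beta_i}^{\beta_{i-1}}z'\,d\beta\qquad\text{and}\qquad\frac25\le\int_{\beta_i}^{\beta_{i-1}}\sqrt{z''}\,d\beta.
\]
Summing the first inequality over $i<\ell$ shows $\ell-1\le5q$.

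Finally, $k_{\ell-1}>k_\ell\ge0$ implies $k_{\ell-1}\ge1$, and so $z'(\beta_{\ell-2})\ge2/5$ by (S1). Summing the second inequality over $i\le\ell-2$ and applying Cauchy--Schwarz gives
\[
\frac{2(\ell-2)}5\le\Bigl(\int_{\beta_{\ell-2}}^{\beta_0}z'\,d\beta\Bigr)^{1/2}\Bigl(\int_{\beta_{\ell-2}}^{\beta_0}\frac{z''}{z'}\,d\beta\Bigr)^{1/2}\le\sqrt{q\log\frac n{2/5}}\le2\sqrt{q\log n}.\qedhere
\]
\end{proof}

By Proposition~\ref{prop:step}, with probability at least $1-\gamma$ every executed step is proper. Proposition~\ref{prop:length} then shows that fewer than $L$ steps are executed, so the procedure returns a proper schedule. This proves Theorem~\ref{thm:schedule}, and with it Theorems~\ref{thm:count} and~\ref{thm:HK}.

\paragraph{Using ordinary binary search.}
In place of Theorem~\ref{thm:search}, one can bisect $\{0,\dots,J\}$, comparing the frequency of heads in $O(\log\frac q\gamma)$ flips of the middle coin with $0.15$. The schedule then costs $O(t\log q\log\frac q\gamma)$. This is within the integer bound of Theorem~\ref{thm:HK}. It is within the other two bounds when $\log q=O(t)$, which always holds in the continuous setting and holds in the log-concave setting if $\log q=O(n)$.

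\section{Solving $\Pratio$}

It remains to interpolate between the points of the schedule. We use the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}: the empirical distribution function of $r$ independent samples is uniformly within $\eta$ of the true one, except with probability at most $2e^{-2r\eta^2}$.

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
Call ${\tt FindSchedule}(\gamma/3)$, and apply Proposition~\ref{prop:ratios} with parameters $\eps/2$ and $\gamma/3$. Then draw $O(\eps^{-2}\log\frac T\gamma)$ samples from each $\mu_{\beta_i}$, enough that with probability at least $1-\gamma/3$ all $T+1$ empirical distributions are accurate to within $\eps/320$ on every interval. The total cost is as claimed. Suppose all three stages succeed.

Set $\hat Q(\bmin)=1$. Any other $\theta$ lies in some interval $(\alpha,\beta]=(\beta_i,\beta_{i-1}]$. Let $k=k_i$, and define $Y(u)=e^{-uk}Q(u)=\sum_x\pi(x)e^{u(x-k)}$. Splitting this sum at $k$ gives
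\begin{equation}\label{eq:interp}
Y(\theta)=Y(\alpha)\sum_{x\le k}\mu_\alpha(x)\,e^{(\theta-\alpha)(x-k)}+Y(\beta)\sum_{x>k}\mu_\beta(x)\,e^{(\theta-\beta)(x-k)}.
\end{equation}
Each sum is the expectation of a $[0,1]$-valued function whose superlevel sets are intervals. Integrating over the level, its empirical version has error at most $\eps/320$, for all $\theta$ at once.

By the second inequality of \eqref{eq:markov} and (S1), we have $Y(\beta)\le\frac52Y(\theta)$. By (S2), $Y(\alpha)\le30Y(\beta)$. So $Y(\alpha)+Y(\beta)\le80Y(\theta)$. Using the empirical sums therefore changes the right side of \eqref{eq:interp} by at most $\eps Y(\theta)/4$, hence by a factor within $e^{\pm\eps/2}$. Using $e^{-\alpha k}\hat Q_i$ and $e^{-\beta k}\hat Q_{i-1}$ in place of $Y(\alpha)$ and $Y(\beta)$ contributes another factor within $e^{\pm\eps/2}$. We let $\hat Q(\theta)$ be $e^{\theta k}$ times the resulting estimate of $Y(\theta)$.
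\end{proof}

\appendix
\section{Proofs for statistical sampling}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:median}]
The points $y$ of the support with $\mu_\beta[0,y]<2/5$ form an initial segment of mass less than $2/5$. The median lies in this segment only if more than half of the samples do. By Hoeffding's inequality, this has probability at most $e^{-r/50}$. The other side is symmetric.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
Let $\hat a_j$ be the average of $r=\lceil2400T/\eps^2\rceil$ samples of the $j$th variable. That variable has variance at most $a_j$, so $\E[(\hat a_j/a_j)^2]\le1+75/r$. The products $M_i=\prod_{j>i}\hat a_j/a_j$, for $i=T,T-1,\dots,0$, form a martingale of mean $1$ with $\operatorname{Var}[M_0]\le e^{75T/r}-1\le\eps^2/16$. By Kolmogorov's maximal inequality, with probability at least $3/4$ every $i$ has $|M_i-1|\le\eps/2$, and hence $|\log M_i|\le\eps$.

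Run $O(\log\frac1\gamma)$ independent trials, and for each $i$ output the median of the values $\prod_{j>i}\hat a_j$ (or $1$, if that median is zero). With probability at least $1-\gamma$ a majority of the trials succeed, and then all the medians are accurate.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chernoff}]
We have $\E[e^{\pm s(K-\lambda)}]\le\exp(\lambda(e^{\pm s}-1\mp s))\le e^{s^2\lambda}$. Put $y=e^{s^2m}$ and $V=\cosh(s(K-\lambda))-1\ge0$. Since $\lambda\le m$, we get $\E[V]\le y^{\lambda/m}-1\le\frac\lambda m(y-1)$. If $|K-\lambda|\ge2sm$, then $V\ge\frac12(y-1/y)^2\ge\frac12(y-1)^2$. Markov's inequality bounds the probability of this by $\frac\lambda m\cdot\frac2{y-1}$, and $y\ge e^{s^2N}$.
\end{proof}

\end{document}
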